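# From Causal Models to Majorities of Closeness Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern (2013) showed that a causal model can have a unique solution under every intervention and yet agree with no closeness ordering on worlds. I ask how many orderings such a model needs. Suppose that several orderings vote, and one world counts as closer than another if a majority says so. Every finite, uniquely solvable model with $n$ endogenous variables then agrees, on unnested counterfactuals with conjunctive antecedents, with a vote among at most $4n-1$ orderings, however large the ranges of the variables are. Conversely, every such vote that satisfies the definiteness and reversibility axioms agrees with a uniquely solvable model. The linear bound is optimal up to a constant factor: some models with binary variables need $\Omega(n)$ orderings. If instead each antecedent may choose its own ordering, the worst case is exponential. Indeed, $r$ independent copies of Halpern's counterexample need only three orderings if the orderings vote, but at least $(3/2)^r$ if the antecedent chooses.

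## 1 Introduction

There are two standard ways to evaluate a counterfactual. Stalnaker (1968) and Lewis (1973) order the worlds by closeness to the actual one, and look at the closest worlds where the antecedent holds. Pearl (2000) modifies a system of structural equations so as to force the antecedent, and solves the new system.

Galles and Pearl (1998) compared the axioms of the two approaches. Their comparison suggested that, when the equations have unique solutions, causal models differ from closest-world models only by satisfying an extra axiom, *reversibility*. Halpern (2013) showed that this is wrong. Every recursive model is described by a closeness ordering, but there is a uniquely solvable model with three variables that is described by none. He traced the discrepancy to the OR axiom, which concerns disjunctive antecedents but has consequences that mention no disjunction. Fang and Zhang (2023) later characterized the models that a closeness ordering does describe. For the other models, Halpern asked what, if not closeness, singles out the world that an intervention leads to.

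In Halpern's example, one intervention prefers a world $a$ to a world $b$, a second prefers $b$ to $c$, and a third prefers $c$ to $a$. This is the pattern of Condorcet's paradox, and the example turns out to be a majority vote among three closeness orderings. Such a reading is not foreign to Lewis, for whom overall similarity results from weighing many respects of similarity. It suggests a quantitative question: *if one closeness ordering is not enough for a causal model, how many are?*

In this paper I answer that question for finite, uniquely solvable models with $n$ endogenous variables. Throughout, models are compared on the language of interventions, in which antecedents are conjunctions of assignments and counterfactuals are not nested.

I first show that a vote among $4n-1$ orderings always suffices, and that $2n-1$ suffice if the variables are binary. The orderings are explicit, and each consults a single equation. Their vote implements a variant of Lewis's advice to avoid miracles: of two worlds, the closer is the one that violates fewer equations *among the variables on which the two differ*. There is also a converse. Majority structures satisfy the axioms of Burgess's conditional logic other than OR, and those that also satisfy definiteness and reversibility correspond exactly to uniquely solvable models. Thus the picture suggested by Galles and Pearl becomes correct once closeness is decided by a vote.

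I then show that the number of orderings must, in the worst case, grow linearly with $n$. I construct binary models, together with a set of comparisons between worlds that they force, such that every ordering gets only a fraction $1/2+O(1/n)$ of these comparisons right. So the worst-case number of orderings is $\Theta(n)$, and the largest majority that can be guaranteed with any number of orderings is $1/2+\Theta(1/n)$.

Finally, I consider the more familiar idea that the antecedent determines which standard of similarity applies. This also accommodates every uniquely solvable model, but it can require exponentially many orderings where a vote requires three.

Section 2 reviews the background. Section 3 defines majority structures and proves the results, except for one estimate, which is proved in the appendix. Section 4 discusses the results and related work.

## 2 Causal models and closest worlds: a review

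### 2.1 Causal models

A *signature* $\mathcal S$ consists of a finite set of exogenous variables, a set $\mathcal V$ of $n\ge1$ endogenous variables, and a finite nonempty range for each variable. It is *binary* if every endogenous variable has range $\{0,1\}$. A *causal model* $T$ gives each $X\in\mathcal V$ an equation $X=F_X$, where $F_X$ is a function of the variables other than $X$. A *context* $\vec u$ assigns values to the exogenous variables, and a *state* $v$ assigns values to the endogenous ones. I usually hold the context fixed and write $F_X(v)$.

A state $v$ *violates* $X$ if $v(X)\ne F_X(v)$. Let $m(v)$ be the set of variables that $v$ violates. These are its miracles, in the terminology of Lewis (1979). Let $m_X(v)$ be 1 if $X\in m(v)$ and 0 otherwise.

An *antecedent* $\alpha$ is a possibly empty conjunction of formulas $X=x$ with distinct endogenous variables, which it is said to *fix*. A state $v$ *solves* $T_\alpha$ if it satisfies $\alpha$ and violates only variables that $\alpha$ fixes. The class $\mathcal T_{\rm uniq}$ of *uniquely solvable* models consists of those $T$ for which, in every context, every $T_\alpha$ has exactly one solution. It includes the *recursive* models, whose endogenous variables can be listed so that no equation depends on a later variable.

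**Syntax and semantics:** The language $\mathcal L_{\rm uniq}$ consists of the Boolean combinations of formulas $[\alpha](Y=y)$. For $T\in\mathcal T_{\rm uniq}$, the formula $[\alpha](Y=y)$ is true in $(T,\vec u)$ if $Y$ has value $y$ in the solution of $T_\alpha$.

The comparisons between states that such a model forces can be read off its equations. Say that there is an *arc* $v\to v'$ if $v\ne v'$ and the two states agree on $m(v)$. Equivalently, $v\ne v'$ and $v$ is the solution of $T_\alpha$ for some $\alpha$ that $v'$ also satisfies. Indeed, any such $\alpha$ fixes all of $m(v)$. In the other direction, we can take $\alpha$ to fix exactly $m(v)$, at the values given by $v$.

**Axioms:** Consider the following schemes.

- **C0.** Propositional tautologies.
- **C1.** $[\alpha](Y=y)\Rightarrow\neg[\alpha](Y=y')$, for $y\neq y'$.
- **C2.** $\bigvee_y[\alpha](Y=y)$. (Definiteness)
- **C3.** $([\alpha](Z=z)\wedge[\alpha](Y=y))\Rightarrow[\alpha\wedge Z=z](Y=y)$.
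- **C4.** $[\alpha\wedge Y=y](Y=y)$.
- **C5.** $([\alpha\wedge Z=z](Y=y)\wedge[\alpha\wedge Y=y](Z=z))\Rightarrow[\alpha](Y=y)$, for $Y\ne Z$. (Reversibility)

**Theorem 2.1** (Halpern 2000). *For each signature, C0–C5 with modus ponens are sound and complete for $\mathcal L_{\rm uniq}$ with respect to $\mathcal T_{\rm uniq}$.*

### 2.2 Closest-world structures

By an *ordering* I always mean a strict total order, with closer elements first. A *closest-world structure* has a finite set $\Omega$ of worlds, each labeled with a state. Each world $w$ has a set $\Omega_w\subseteq\Omega$ that contains $w$ and at least one world for each state, and an ordering of $\Omega_w$ in which $w$ comes first. This is the class that Halpern (2013) calls $\mathcal M_f^+$.

The language $\mathcal L^C$ is obtained from the formulas $X=x$ by closing under the Boolean connectives and the conditional $\succeq$. The formula $\varphi\succeq\psi$ holds at $w$ if $\psi$ holds at the first world of $\Omega_w$ satisfying $\varphi$, or if there is no such world. Identifying $[\alpha](Y=y)$ with $\alpha\succeq(Y=y)$ makes $\mathcal L_{\rm uniq}$ a sublanguage of $\mathcal L^C$.

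**Axioms:** The following system AX is Halpern's version of that of Burgess (1981).

- **A0.** Propositional tautologies.
- **A1.** $\varphi\succeq\varphi$.
- **A2.** $((\varphi\succeq\psi_1)\wedge(\varphi\succeq\psi_2))\Rightarrow(\varphi\succeq(\psi_1\wedge\psi_2))$.
- **A3.** $((\varphi_1\succeq\varphi_2)\wedge(\varphi_1\succeq\psi))\Rightarrow((\varphi_1\wedge\varphi_2)\succeq\psi)$.
- **A4.** $((\varphi_1\succeq\psi)\wedge(\varphi_2\succeq\psi))\Rightarrow((\varphi_1\vee\varphi_2)\succeq\psi)$. (OR)
- **A5.** $\neg(\mathit{true}\succeq\mathit{false})$.
- **A6.** $\varphi\Rightarrow(\psi\Leftrightarrow(\varphi\succeq\psi))$.

The rules are modus ponens, replacement of the left side of $\succeq$ by a provably equivalent formula (RA1), and replacement of the right side by a provable consequence (RA2). Three further schemes reflect the way worlds are labeled.

- **V1.** $\bigvee_x X=x$.
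- **V2.** $\neg(X=x\wedge X=x')$, for $x\ne x'$.
- **V3.** $\neg(\alpha\succeq\mathit{false})$, for each antecedent $\alpha$.

**Example 2.2.** Halpern's model $H\in\mathcal T_{\rm uniq}$ has three binary variables and the equations
$$X_1=X_3\wedge\neg X_2,\qquad X_2=X_1\wedge\neg X_3,\qquad X_3=X_2\wedge\neg X_1 .$$
Its arcs are as follows.

| $v$ | $m(v)$ | $v'$ such that $v\to v'$ |
|---|---|---|
| 000 | none | all other states |
| 110 | $X_1$ | 100, 101, 111 |
| 100 | $X_1,X_2$ | 101 |
| 101 | $X_3$ | 001, 011, 111 |
| 001 | $X_1,X_3$ | 011 |
| 011 | $X_2$ | 010, 110, 111 |
| 010 | $X_2,X_3$ | 110 |
| 111 | all | none |

Since $110\to101\to011\to110$, no single ordering describes $H$. ∎

## 3 Relating causal models to majority structures

### 3.1 Majority structures

A *profile* is a nonempty list of orderings of a finite set. The *margin* $\operatorname{marg}(a,b)$ is the number of orderings that put $a$ before $b$, minus the number that put $b$ before $a$. If it is positive, then $a$ *beats* $b$.

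A nonempty set $D\subseteq A$ is *dominant* in $A$ if every member of $D$ beats every member of $A-D$. Any two dominant sets are nested, since two elements cannot beat each other. Hence a nonempty set $A$ has a least dominant subset, $\operatorname{top}(A)$. This is the *Smith set*, or top cycle, of voting theory (Smith 1973). It equals $\{a\}$ exactly when $a$ beats all the other members of $A$. Put $\operatorname{top}(\emptyset)=\emptyset$. I need one standard property.

**Lemma 3.1.** *If $\operatorname{top}(A)\subseteq B\subseteq A$, then $\operatorname{top}(B)=\operatorname{top}(A)$.*

**Proof.** Assume $A\neq\emptyset$. The set $\operatorname{top}(A)$ is dominant in $B$, so $\operatorname{top}(B)\subseteq\operatorname{top}(A)$. The members of $\operatorname{top}(B)$ beat the rest of $B$. As members of $\operatorname{top}(A)$, they also beat all of $A-B$. Thus $\operatorname{top}(B)$ is dominant in $A$, which gives the other inclusion. ∎

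A *$k$-majority structure* is defined like a closest-world structure, except that each world $w$ has a profile of $k$ orderings of $\Omega_w$, all beginning with $w$. The formula $\varphi\succeq\psi$ holds at $w$ if $\psi$ holds throughout $\operatorname{top}(A)$, where $A$ is the set of worlds in $\Omega_w$ satisfying $\varphi$. For $k=1$, this is the semantics of Section 2.2.

**Proposition 3.2.** *The system $\mathrm{AX}-\{\mathrm{A4}\}$, together with V1–V3, is sound in every majority structure.*

**Proof.** A3 follows from Lemma 3.1. A6 holds because $\operatorname{top}(A)=\{w\}$ whenever $w\in A$. A5 and V3 hold because every state occurs in $\Omega_w$ and a nonempty set has a nonempty top. The other axioms are immediate, and the rules preserve truth at all worlds. ∎

Call a majority structure *definite and reversible* if all instances of C2 and C5 hold at all its worlds. Say that $(M,w)$ *represents* $(T,\vec u)$ if they satisfy the same formulas of $\mathcal L_{\rm uniq}$. Say that a profile on the set of states *supports* $(T,\vec u)$ if $v$ beats $v'$ whenever $v\to v'$.

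**Lemma 3.3.** *Let $T\in\mathcal T_{\rm uniq}$. Then $(T,\vec u)$ is represented at some world of some $k$-majority structure iff it is supported by a profile of $k$ orderings. In that case, the structure can be taken to be definite and reversible.*

**Proof.** Suppose that $(M,w)$ represents $(T,\vec u)$. For each state $v$, let $\Omega[v]$ be the set of worlds in $\Omega_w$ labeled $v$, and choose $r(v)\in\operatorname{top}(\Omega[v])$. Restricting the orderings at $w$ to the worlds $r(v)$ gives a profile on states.

Let $v\to v'$. Choose $\alpha$ such that $v$ solves $T_\alpha$ and $v'$ satisfies $\alpha$, and let $A$ be the set of worlds in $\Omega_w$ satisfying $\alpha$. By representation, $\operatorname{top}(A)\subseteq\Omega[v]\subseteq A$. Lemma 3.1 gives $r(v)\in\operatorname{top}(A)$, while $r(v')\in A-\operatorname{top}(A)$. So $r(v)$ beats $r(v')$.

Conversely, take a supporting profile, and let $v_0$ be the solution for the empty antecedent. No arc enters $v_0$, because $v_0$ solves $T_\alpha$ whenever it satisfies $\alpha$. We can therefore move $v_0$ to the front of every ordering without losing support. Let $\Omega$ and all the sets $\Omega_w$ be the set of states, and use this profile at $v_0$. The solution of $T_\alpha$ beats every other state satisfying $\alpha$, so $(T,\vec u)$ is represented at $v_0$.

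At any other world $w$, use $k$ copies of an ordering by Hamming distance from $w$, with ties broken arbitrarily. This represents the model with the constant equations $X=w(X)$. Every world now represents a model in $\mathcal T_{\rm uniq}$, so C2 and C5 hold everywhere. ∎

The *dimension* $\dim(T,\vec u)$ is the least $k$ for which these conditions hold. I omit $\vec u$ when it is fixed or irrelevant. In a supporting profile of even length, all arcs have margin at least 2, so one ordering can be dropped. Adding an ordering together with its reverse changes no margin. Thus the dimension, if finite, is odd, and there are supporting profiles of every larger odd length.

### 3.2 From equations to orderings, and back

Fix a causal model and a context. Identify the values of the variables with integers, and give the states distinct numbers $\#v$. For each $X\in\mathcal V$, form four orderings by sorting the states lexicographically, smallest first, on the keys
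$$\big(m_X(v),\ \#v\big),\qquad \big(m_X(v),\ -\#v\big),$$
$$\big(v(X),\ -m_X(v),\ \#v\big),\qquad \big(-v(X),\ -m_X(v),\ -\#v\big).$$
If the signature is binary, use instead the two keys
$$\big(F_X(v),\ m_X(v),\ \#v\big),\qquad \big(-F_X(v),\ m_X(v),\ -\#v\big).$$
Call the resulting list of $4n$ or $2n$ orderings the *miracle profile*.

**Proposition 3.4.** *In the miracle profile of any causal model, for distinct states $v$ and $v'$,*
$$\operatorname{marg}(v,v')=2\sum_{X:\ v(X)\ne v'(X)}\big(m_X(v')-m_X(v)\big).\tag{1}$$

**Proof.** Fix $X$, and let $d=m_X(v')-m_X(v)$. The first two orderings together contribute $2d$ to the margin. The next two contribute $0$ if $v(X)\ne v'(X)$, and $-2d$ otherwise. The total is $2d$ if $v(X)\ne v'(X)$, and $0$ otherwise.

In the binary case, the two orderings contribute $2d$ if $F_X(v)=F_X(v')$, and $0$ otherwise. When $d\ne0$, the condition $F_X(v)=F_X(v')$ is equivalent to $v(X)\ne v'(X)$. So the contribution is the same. ∎

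**Theorem 3.5.** *If $T\in\mathcal T_{\rm uniq}$ has $n$ endogenous variables, then in every context the miracle profile supports $T$. Hence $\dim(T,\vec u)\le4n-1$, and $\dim(T,\vec u)\le 2n-1$ if the signature is binary.*

**Proof.** Let $v\to v'$, and let $\Delta$ be the set of variables on which the two states differ. By the definition of an arc, $v$ violates no variable in $\Delta$. If $v'$ violated none either, both states would be solutions for the antecedent that fixes $\mathcal V-\Delta$ at their common values. This contradicts uniqueness. So (1) gives $\operatorname{marg}(v,v')\ge2$, and one ordering can be dropped. ∎

Taking a disjoint union over contexts gives a single $(4n-1)$-majority structure that represents $T$ in all of them. I next prove a converse.

**Theorem 3.6.** *If $M$ is a majority structure and all instances of C2 and C5 hold at $w$, then $(M,w)$ represents some model in $\mathcal T_{\rm uniq}$.*

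**Proof.** By C2, the worlds in the top set of an antecedent $\alpha$ all have the same state, which I call $f(\alpha)$. By Lemma 3.1, if $\beta$ extends $\alpha$ and $f(\alpha)$ satisfies $\beta$, then $f(\beta)=f(\alpha)$.

Define $T$, independently of the context, by letting $F_Y(v)$ be the value of $Y$ in $f(\beta)$, where $\beta$ fixes all the variables other than $Y$ as in $v$. By the preceding observation, $f(\alpha)$ solves $T_\alpha$.

It remains to show that every solution $v$ of $T_\alpha$ equals $f(\alpha)$. I use induction on the number of variables that $\alpha$ leaves unfixed. If there is at most one, then $T_\alpha$ clearly has only one solution. Otherwise, let $Y$ be any unfixed variable, and let $Z$ be another. The state $v$ remains a solution if we also fix either variable at its value in $v$. By the induction hypothesis,
$$f(\alpha\wedge Z=v(Z))=v=f(\alpha\wedge Y=v(Y)).$$
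Now C5 shows that $f(\alpha)$ and $v$ agree on $Y$. ∎

The two theorems do for $\mathcal T_{\rm uniq}$ what Halpern's two translations do for recursive models. It also follows that OR is the only axiom of AX that has to be given up.

**Corollary 3.7.** *For $\varphi\in\mathcal L_{\rm uniq}$ over a given signature, the following are equivalent.*

*(a) $\varphi$ is valid in $\mathcal T_{\rm uniq}$.*

*(b) $\varphi$ is provable from $\mathrm{AX}-\{\mathrm{A4}\}$, V1–V3, C2, and C5, where proofs may use arbitrary formulas of $\mathcal L^C$.*

*(c) $\varphi$ is valid in all definite and reversible majority structures.*

**Proof.** C1 follows from A2, V2, V3, and RA2. C3 follows from A3 and RA1, and C4 follows from A1 and RA2. So (a) implies (b), by Theorem 2.1. Proposition 3.2 shows that (b) implies (c). Lemma 3.3 and Theorem 3.5 show that (c) implies (a). ∎

Particular models may need far fewer than $4n-1$ orderings.

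**Example 3.8.** By the table in Example 2.2, the following profile supports $H$:
$$\begin{array}{ccccc}
000,&110,\ 100,&101,\ 001,&011,\ 010,&111\\
000,&101,\ 001,&011,\ 010,&110,\ 100,&111\\
000,&011,\ 010,&110,\ 100,&101,\ 001,&111.
\end{array}$$
Thus $\dim(H)=3$.

We can also see A4 fail here. Both $(X_1=1)\succeq(X_2=1)$ and $(X_2=1)\succeq(X_2=1)$ hold at 000. The states satisfying $X_1=1\vee X_2=1$ are 111, which 110 beats, and those on the cycle $110\to100\to101\to011\to010\to110$. A dominant set contains every candidate that beats one of its members. So the top set contains 101, where $X_2=1$ is false. ∎

What matters is the size of the feedback components, rather than the size of the model. Suppose that $\mathcal V$ is partitioned into blocks $K_1,\dots,K_r$ so that no equation depends on a variable in a later block. Fix a context. For each assignment $a$ to the blocks before $K_i$, the equations of $K_i$ form a model $T_{i,a}$. If $T$ is uniquely solvable, then so is $T_{i,a}$, as we see by intervening on all the variables outside $K_i$.

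**Proposition 3.9.** *If $T\in\mathcal T_{\rm uniq}$ is partitioned in this way, then $\dim(T)\le\max_{i,a}\dim(T_{i,a})$. In particular, $\dim(T)\le4c-1$ if every block has at most $c$ variables.*

**Proof.** Let $k$ be the maximum, and choose a supporting profile of length $k$ for each $T_{i,a}$. Given distinct states $v$ and $v'$, let $K_i$ be the first block on which they differ, and let $a$ be their common values on the earlier blocks. In the $j$th ordering, rank $v$ and $v'$ as the $j$th ordering for $T_{i,a}$ ranks their restrictions to $K_i$. This lexicographic rule defines a strict total order. If $v\to v'$, then the restrictions form an arc of $T_{i,a}$, so $v$ beats $v'$. ∎

A model with one variable has dimension 1. So for recursive models we recover Halpern's result that one ordering suffices.

### 3.3 Linearly many orderings are needed

For the lower bound I need a supply of uniquely solvable models. In a binary signature, a *subcube* is the set of states satisfying an antecedent. For a subcube $C$, let $v_C$ be the member of $C$ in which all the unfixed variables are 0.

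**Lemma 3.10.** *For every family of pairwise disjoint subcubes, there is a binary model in $\mathcal T_{\rm uniq}$ with the following property. If $C$ and $C'$ are distinct members of the family, and no variable is fixed to 0 by $C$ and to 1 by $C'$, then $v_C\to v_{C'}$.*

**Proof.** Add singletons to the family until it partitions the states. Let $F_X(v)$ be 1 if the cell containing $v$ fixes $X$, and 0 otherwise. Then $F_X(v)=0$ iff $v$ and the state obtained from it by flipping $X$ lie in the same cell. So $F_X$ does not depend on the value of $X$, and we have a causal model.

For any distinct states $v$ and $v'$, there is a variable $X$ such that $v(X)\ne v'(X)$ and $F_X(v)=F_X(v')$. If the states lie in the same cell, any variable on which they differ will do. If they lie in different cells, these cells, being disjoint, fix some variable to opposite values, and we take that one. For this $X$, we have $m_X(v)\ne m_X(v')$.

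Now let $\alpha$ leave the set $J$ of variables unfixed. By the previous paragraph, the map $v\mapsto m(v)\cap J$ is injective on the $2^{|J|}$ states satisfying $\alpha$. So it takes the value $\emptyset$ exactly once, and the model is in $\mathcal T_{\rm uniq}$.

Finally, $m(v_C)$ is the set of variables that $C$ fixes to 0. The state $v_{C'}$ gives all of them the value 0 unless $C'$ fixes one of them to 1. ∎

The idea of the construction is to label a state with two strings, an address $x$ and a list of bits $a$. When two addresses differ in a single position $p$, the direction of the arc depends on whether the two states have the same $p$th bit. An ordering has to place each state without knowing which of its bits will matter.

Fix $h\ge1$. There are $6h$ binary variables, $Y_{p,c}$ and $Z_{p,e}$, for $1\le p\le h$, $c\in\mathbb Z_4$, and $e\in\{0,1\}$. For $x,a\in\{0,1\}^h$, let $e(x)$ be the parity of $x$, and let $g_p=x_p+2a_p\in\mathbb Z_4$. Let $C(x,a)$ be the subcube defined by
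$$Y_{p,g_p}=0,\qquad Y_{p,g_p+1}=1,\qquad Z_{p,e(x)}=a_p\qquad(1\le p\le h).$$

These subcubes are pairwise disjoint. To see this, take a second pair $(x',a')$, with values $g'_p$. If $x_p\ne x'_p$ for some $p$, then $g'_p=g_p\pm1$, and the subcubes disagree on some $Y_{p,c}$. If $x=x'$ and $a_p\ne a'_p$, they disagree on $Z_{p,e(x)}$.

Let $T^h$ be the model given by Lemma 3.10, and write $v(x,a)$ for $v_{C(x,a)}$. These states are all distinct.

**Lemma 3.11.** *Suppose that $x$ and $x'$ differ only in position $p$, with $x_p=0$ and $x'_p=1$. If $a_p=a'_p$, then $v(x,a)\to v(x',a')$. Otherwise, $v(x',a')\to v(x,a)$.*

**Proof.** The addresses have different parities, so no $Z$ variable is fixed by both subcubes. A variable $Y_{q,c}$ can be fixed to 0 by $C(x,a)$ and to 1 by $C(x',a')$ only if $g'_q-g_q=-1$ in $\mathbb Z_4$. The opposite conflict requires $g'_q-g_q=1$. For $q\ne p$, the difference is even. For $q=p$, it is $1$ if $a_p=a'_p$, and $-1$ otherwise. Now apply Lemma 3.10. ∎

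Let $E_h$ be the set of arcs described in Lemma 3.11. There are $4^h$ of them for each pair of adjacent addresses. An ordering *respects* the arc $v\to v'$ if it puts $v$ first. Its *advantage* is the fraction of $E_h$ that it respects, minus the fraction that it does not. The following estimate is proved in the appendix.

**Lemma 3.12.** *Every ordering of the states of $T^h$ has advantage less than $267/h$.*

**Theorem 3.13.** *Let $\mathcal S$ have $n\ge6$ endogenous variables, each with at least two values, and let $h=\lfloor n/6\rfloor$. There is a model $T\in\mathcal T_{\rm uniq}$ over $\mathcal S$ such that, in every context:*

*(a) $\dim(T)>h/267$;*

*(b) for every probability distribution on orderings, some arc is respected with probability less than $1/2+134/h$.*

**Proof.** Call two values of each variable 0 and 1. Give $6h$ of the variables the equations of $T^h$, reading any other value of an argument as 0. Give the remaining variables the constant value 0. Under any intervention, the unfixed variables must take values in $\{0,1\}$, and the solutions correspond to those for an intervention in $T^h$. So $T\in\mathcal T_{\rm uniq}$. The states of $T^h$, padded with zeros, violate the same variables as before, so the members of $E_h$ are arcs of $T$.

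If a profile of length $k$ supports $T$, its average margin over $E_h$ is at least 1. This average is the sum of the advantages of its orderings, which is less than $267k/h$ by Lemma 3.12. This proves (a).

For (b), every ordering respects less than a fraction $1/2+134/h$ of $E_h$. The same bound therefore holds for the average, over $E_h$, of the probability of being respected. ∎

Together, Theorems 3.5 and 3.13 show that the largest dimension over any such signature is $\Theta(n)$, with constants that do not depend on the ranges. They also determine how large a majority can be guaranteed. In the miracle profile, every arc is respected by a fraction at least $1/2+1/(4n)$ of the orderings. By part (b), neither adding orderings nor weighting them can guarantee more than $1/2+O(1/n)$.

In particular, Halpern's separation of $\mathcal T_{\rm uniq}$ from closest-world structures extends to any fixed number of orderings.

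**Corollary 3.14.** *For each $k\geq 1$, there is a formula of $\mathcal L_{\rm uniq}$, over a binary signature with $O(k)$ variables, that is valid in all majority structures with at most $k$ orderings but is not valid in $\mathcal T_{\rm uniq}$.*

**Proof.** Let $h=267k$, and let $\theta$ be the conjunction of all the formulas $[\alpha](Y=y)$ that are true in $T^h$. Since C1 is valid in majority structures, any $(M,w)$ satisfying $\theta$ represents $T^h$. But $\dim(T^h)>k$. So $\neg\theta$ is the required formula. ∎

### 3.4 Letting the antecedent choose the ordering

There is another way to use several orderings. Say that a list of orderings *covers* a model in $\mathcal T_{\rm uniq}$, in a given context, if for each $\alpha$ the solution of $T_\alpha$ is the first state satisfying $\alpha$ in at least one of the orderings. Let $\operatorname{cov}(T)$ be the least length of such a list. This is rationalization by multiple rationales, in the sense of Kalai, Rubinstein, and Spiegler (2002), applied to interventions.

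Let $H^r$ consist of $r$ copies of $H$ on disjoint sets of variables, with no interaction between the copies.

**Theorem 3.15.**

*(a) If $T\in\mathcal T_{\rm uniq}$ has $n$ endogenous variables, then $\operatorname{cov}(T)\le\binom n{\lfloor n/2\rfloor}$ in every context.*

*(b) For every $r\ge1$, we have $\dim(H^r)=3$, while*
$$(3/2)^r\le\operatorname{cov}(H^r)\le\lceil 3r(3/2)^r\rceil .$$

**Proof.** Say that an ordering *serves* $v$ if it respects all the arcs leaving $v$. A list covers $T$ iff every state is served by one of its members. Sufficiency is clear. For necessity, consider the antecedent that fixes exactly $m(v)$ as in $v$.

(a) If $v\to v'$, then $m(v')\not\subseteq m(v)$, since otherwise both states would be solutions for that antecedent. By the theorems of Sperner and Dilworth, the subsets of $\mathcal V$ can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains. For each chain, take an ordering that begins with the states $v$ for which $m(v)$ is in the chain, in order of increasing $|m(v)|$. This ordering serves all those states.

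(b) The dimension is at most 3 by Example 3.8 and Proposition 3.9. It is odd, and it is not 1, since the arcs contain a cycle.

For the lower bound on $\operatorname{cov}(H^r)$, put $s_0=110$, $s_1=101$, and $s_2=011$. For $g\in\mathbb Z_3^r$, let $s_g$ be the state $(s_{g_1},\dots,s_{g_r})$. By the table in Example 2.2, for $g\ne g'$ we have $s_g\to s_{g'}$ iff $g'-g\in\{0,1\}^r$.

Over the field $\mathbb Z_3$, consider the polynomials
$$P_g(z)=\prod_{i=1}^r(z_i-g_i+1).$$
Then $P_g(g')\ne0$ iff $g'-g\in\{0,1\}^r$. Fix an ordering, and let $G$ consist of those $g$ such that it serves $s_g$. List $G$ in that order. The matrix $(P_g(g'))_{g,g'\in G}$ is triangular with nonzero diagonal, so the polynomials $P_g$ with $g\in G$ are linearly independent. They are multilinear in $r$ variables, so $|G|\le2^r$. All $3^r$ states $s_g$ must be served, which takes at least $(3/2)^r$ orderings.

For the upper bound, note that each state of $H$ is served by at least two of the three orderings in Example 3.8. Choose one of the three uniformly and independently for each copy, and combine the choices lexicographically. The result serves a given state of $H^r$ with probability at least $(2/3)^r$. After $\lceil3r(3/2)^r\rceil$ independent trials, the expected number of unserved states is at most $8^re^{-3r}<1$. ∎

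The polynomial argument in (b) is that of Blokhuis (1993) for the Sperner capacity of the cyclic triangle, which was first determined by Calderbank, Frankl, Graham, Li, and Shepp (1993).

## 4 Discussion

For finite, uniquely solvable models, these results give one answer to Halpern's question about what can replace closeness. The world reached by an intervention is the one that is closer than each rival in most respects. Each respect is an ordinary closeness ordering. What is lost is the transitivity of their combined verdict, and with it the OR axiom. The number of respects needed is at most linear in the size of the largest feedback component, and in general this cannot be improved.

Earlier work on Halpern's example concerns what a single closeness relation allows. Zhang (2013) characterizes the causal models that satisfy Lewis's principles as expressed in the causal language. Zhang, Lam, and De Clercq (2013) observe that reversibility excludes cycles of counterfactual dependence of length two, but not longer ones. Closest to this paper, Fang and Zhang (2023) characterize and axiomatize the models that have a Lewis or Stalnaker representation. They show that the latter are the uniquely solvable models with no cycle of counterfactual dependence. In the present terms, that is the case of dimension 1.

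Neither intransitive preference nor the aggregation of similarities is a new idea. Kraus, Lehmann, and Magidor (1990) interpret conditional reasoning without OR using relations that need not be transitive, and Proposition 3.2 is in that spirit. Morreau (2010) and Kroedel and Huber (2013) use Arrow's theorem to question whether respects of similarity can be combined into one ordering. Moreover, McGarvey (1953) showed that every asymmetric relation on a finite set is a majority relation, so the mere existence of a supporting profile could be deduced from his theorem. But arbitrary relations on $N$ points need $\Theta(N/\log N)$ voters in the worst case (Stearns 1959; Erdős and Moser 1964), and here $N$ is exponential in $n$. The contribution of Theorems 3.5 and 3.13 is that for structural equations the right number is $\Theta(n)$.

The lower bound borrows from two other sources. In a fixed context, binary models in $\mathcal T_{\rm uniq}$ amount to the unique sink orientations of Szabó and Welzl (2001), and the injectivity argument in Lemma 3.10 is their outmap criterion. The use of even and odd addresses, which must differ somewhere, is familiar from the Karchmer–Wigderson (1990) game for parity.

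Part of the picture extends beyond $\mathcal T_{\rm uniq}$, since Proposition 3.4 does not assume unique solutions. In any finite causal model, the solutions of $T_\alpha$ are exactly the states satisfying $\alpha$ that are beaten, in the miracle profile, by no other such state. By (1), a solution has a nonnegative margin against every rival. A nonsolution $v$ violates some unfixed variable $Y$, and is beaten by the state obtained by resetting $Y$ to $F_Y(v)$. Thus an intervention has no solution precisely when every candidate loses a vote.

Some questions remain. The constants in the upper and lower bounds are far apart. The lower bound on the number of orderings concerns simple majority, and other aggregation rules may behave differently. The models $T^h$ are artificial, and I do not know whether the dimension is bounded for binary models in which each equation mentions a bounded number of variables. Finally, a majority structure gives truth values to counterfactuals with disjunctive antecedents, on which a causal model is silent. I make no claim that the values given by the miracle profile are the right ones.

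## A Proof of Lemma 3.12

Fix an ordering $\prec$, and let $N=2^h$. For each address $x$, let $Q_x$ be the set of the $N$ states $v(x,a)$. Write $\chi_p(a)=(-1)^{a_p}$, and for $K\subseteq Q_x$ put
$$\sigma_p(K)=\frac1N\sum_{v(x,a)\in K}\chi_p(a).$$

The first lemma is the standard level-1 inequality (see O'Donnell 2014). It says that a set cannot be strongly biased in many positions at once.

**Lemma A.1.** *If $K\subseteq Q_x$ and $|K|=\delta N>0$, then $\sum_p\sigma_p(K)^2\le2\delta^2\ln(1/\delta)$.*

**Proof.** Let $\mu_p=\sigma_p(K)/\delta$ be the mean of $\chi_p$ on $K$, and let $s=\sum_p\mu_p^2$. The function $\sum_p\mu_p\chi_p$ has mean $s$ on $K$. By Jensen's inequality, and then by extending the sum from $K$ to all of $Q_x$,
$$e^{s}\le\frac1{\delta N}\sum_{a\in\{0,1\}^h}\exp\Big(\sum_p\mu_p\chi_p(a)\Big)=\frac1\delta\prod_p\cosh\mu_p\le\frac{e^{s/2}}\delta .$$
Hence $s\le2\ln(1/\delta)$. ∎

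I want to apply this to intervals of $Q_x$ in the order $\prec$. The difficulty is that the relevant intervals depend on how $Q_x$ is interleaved with its neighbor in direction $p$, and so vary with $p$. The next lemma gives a bound that holds for all choices of intervals at once. It uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma A.2.** *For each $x$, there are numbers $B(x,p)$ with $\sum_pB(x,p)<267$ that have the following property. Suppose that, for $0\le j\le h$, $\mathcal I_j$ is a family of pairwise disjoint intervals of $Q_x$, each of size at most $N2^{-j}$. Then for every $p$,*
$$\sum_{j=0}^h\ \sum_{I\in\mathcal I_j}\sigma_p(I)^2\le B(x,p).$$

**Proof.** For $0\le\ell\le h$, cut $Q_x$ into $2^\ell$ consecutive intervals of size $N2^{-\ell}$, the *dyadic blocks of level $\ell$*. Let $b_\ell(p)$ be the sum of $\sigma_p(K)^2$ over these blocks, and define
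$$B(x,p)=32\sum_{\ell=0}^h(4/3)^\ell\, b_\ell(p).$$
By Lemma A.1, $\sum_pb_\ell(p)\le(2\ln2)\,\ell\,2^{-\ell}$. Therefore
$$\sum_pB(x,p)\le64\ln2\sum_{\ell\ge0}\ell(2/3)^\ell=384\ln2<267 .$$

Now let $I\in\mathcal I_j$. It is the disjoint union of the maximal dyadic blocks $K$ that it contains, and each of these has level $\ell(K)\ge j$. At most two of them have any given level. Indeed, the blocks of a given level that lie in $I$ are consecutive, and any of them other than the first and last has its parent block inside $I$. It follows that $\sum_K(3/4)^{\ell(K)-j}\le8$. By the Cauchy–Schwarz inequality,
$$\sigma_p(I)^2=\Big(\sum_K\sigma_p(K)\Big)^2\le8\sum_K(4/3)^{\ell(K)-j}\sigma_p(K)^2 .$$
Different members of $\mathcal I_j$ use different blocks, so
$$\sum_{I\in\mathcal I_j}\sigma_p(I)^2\le8\sum_{\ell=j}^h(4/3)^{\ell-j}\,b_\ell(p).$$
To finish, sum over $j$ and use $\sum_{j=0}^\ell(4/3)^{\ell-j}\le4(4/3)^\ell$. ∎

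I can now prove Lemma 3.12. Let $x$, $x'$, and $p$ be as in Lemma 3.11. Put $\varepsilon(a,a')=1$ if $v(x,a)\prec v(x',a')$, and $\varepsilon(a,a')=-1$ otherwise. By that lemma, $\prec$ respects the arc between these two states iff $\chi_p(a)\chi_p(a')\varepsilon(a,a')=1$. So the advantage of $\prec$ is the average, over the $h2^{h-1}$ pairs of adjacent addresses, of
$$S(x,x')=\frac1{N^2}\sum_{a,a'}\chi_p(a)\chi_p(a')\,\varepsilon(a,a').$$

List the $2N$ states of $Q_x\cup Q_{x'}$ in the order $\prec$. For $0\le j\le h$, let $\mathcal P_j$ be the partition of this list into $2^{j+1}$ consecutive pieces of size $N2^{-j}$. Group the pieces of $\mathcal P_j$ into sibling pairs $(L,R)$: the first with the second, the third with the fourth, and so on. Any two distinct states of the list lie on opposite sides of exactly one sibling pair, counting all values of $j$, and $L$ always precedes $R$. Hence
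$$S(x,x')=\sum_{j=0}^h\ \sum_{(L,R)}\Big(\sigma_p(L\cap Q_x)\,\sigma_p(R\cap Q_{x'})-\sigma_p(R\cap Q_x)\,\sigma_p(L\cap Q_{x'})\Big).$$
Using $|st|\le(s^2+t^2)/2$, we get
$$S(x,x')\le\frac12\sum_{j=0}^h\ \sum_{J\in\mathcal P_j}\Big(\sigma_p(J\cap Q_x)^2+\sigma_p(J\cap Q_{x'})^2\Big).$$

For each $j$, the sets $J\cap Q_x$ are disjoint intervals of $Q_x$ of size at most $N2^{-j}$, and likewise for $x'$. So Lemma A.2 gives
$$S(x,x')\le\tfrac12\big(B(x,p)+B(x',p)\big).$$
Each combination of an address and a position occurs in exactly one adjacent pair. The advantage of $\prec$ is therefore at most
$$\frac1{h2^h}\sum_x\sum_pB(x,p)<\frac{267}h .$$
∎
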